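\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\bm{s}}

\title{One Identity for Approximate Equilibria in\\ Good Weighted Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giannakopoulos and Po\c{c}as call a cost function \emph{good} if its averages over
intervals obey two analytic conditions. Their main theorem says that a weighted
congestion game whose costs are conical combinations of good functions has an
$\alpha$-approximate pure Nash equilibrium of social cost at most $\beta$ times the
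optimum, for explicit $\alpha$ and $\beta$. We give a simpler proof, with the same
hypotheses and the same constants.

We keep their potential and replace its analysis by one identity, which expresses,
player by player, how much the potential drops when a coalition leaves the game. For a
single player the identity gives the equilibrium guarantee, and for the set of all
players it gives the social cost guarantee. If the good functions are all nondecreasing
or all nonincreasing, it also bounds what any other coalition can gain by deviating.
\end{abstract}

\section{Introduction}

In a weighted congestion game each player selects a set of resources, and the price of
a resource depends on the total weight placed on it. With unit weights, a pure Nash
equilibrium can be found by minimizing Rosenthal's potential~\cite{Ros73}. Comparing
that potential with the social cost then bounds the \emph{Price of Stability}, the ratio
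of the cost of the best equilibrium to the optimum~\cite{ADK08}.

With arbitrary weights, pure equilibria can fail to exist~\cite{FKS05}. One therefore
looks for an \emph{$(\alpha,\beta)$-equilibrium}: an outcome that no player can improve
for herself by a factor greater than $\alpha$, and whose social cost is within a factor
$\beta$ of optimal. Giannakopoulos and Po\c{c}as~\cite[Theorem~1]{GP23} gave a general
sufficient condition for such outcomes to exist. It covers polynomial, concave and fair
cost sharing games at once.

Their theorem has two hypotheses and two conclusions, and each conclusion is proved by
its own calculation. The purpose of this note is to show that one calculation is enough.

\subsection{Related Work}

Approximate potentials were designed for fair cost sharing by Chen and
Roughgarden~\cite{CR09}, and for polynomial costs by Christodoulou et
al.~\cite{CGGS19} and by Caragiannis and Fanelli~\cite{CF19}. Hansknecht et
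al.~\cite{HKS14} proposed one for general costs. The potential of~\cite{GP23}, which is
the one used here, adds a weight-dependent correction to the integral of the cost
function. More recently, Siialov et al.~\cite{SSZ26} used the integral alone to obtain
asymptotic guarantees in games with many players.

The simplest earlier proof of the theorem that we know is the original one. It first
passes to an equivalent game, in which each resource is split into one copy per good
function. It then invokes a lemma on set functions~\cite[Lemma~1]{GP23}, which
refines~\cite[Lemma~4.1]{CGGS19}. That lemma is proved by two chains of inequalities.
One treats unilateral deviations, separating the resources that a player abandons,
acquires and keeps, and the other treats the social cost. Finally, the two hypotheses of
the lemma are verified in turn, the second through an estimate on a weighted average of
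costs.

The device that we use instead is not new. The drop in a potential when one player is
deleted is the marginal contribution of Hart and Mas-Colell~\cite{HM89}. For a group of
players it is the \emph{partial potential} of Caragiannis et al.~\cite{CFGS15}, who
compare it with the cost of the group. Giannakopoulos, Noarov and Schulz~\cite{GNS18}
carried partial potentials over to an approximate potential. Both of these papers
concern algorithms for polynomial costs.

\subsection{Our Results and Techniques}

We prove the theorem of~\cite{GP23} in full (Theorem~\ref{th:main}), using no earlier
result. Our contribution is identity~\eqref{eq:identity}. It writes the partial
potential of a coalition as a sum with exactly the same index set as the coalition's
cost. Each term contains the average of a cost function over the interval of load that
the coalition occupies. The two conditions that define goodness are precisely bounds on
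this term, for a single player and for all players (Table~\ref{tab:two}). A termwise
comparison therefore proves both conclusions together. The auxiliary game, the lemma on
set functions, the three classes of resources and the weighted-average estimate are no
longer needed.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Coalition & Interval of load & Condition & Conclusion\\
\midrule
One player $i$ & $[x_e-w_i,\,x_e]$ & \eqref{eq:good1} & $\alpha$-approximate equilibrium\\
All players & $[0,\,x_e]$ & \eqref{eq:good2} & social cost at most $\beta$ times the optimum\\
\bottomrule
\end{tabular}
\caption{The two halves of Theorem~\ref{th:main} as cases of
identity~\eqref{eq:identity}. Here $x_e$ is the load of resource $e$ and $w_i$ is the
weight of player $i$.}
\label{tab:two}
\end{table}

Section~\ref{sec:applications} is not needed for the proof. There we recover the
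concrete bounds of~\cite{GP23} (Theorem~\ref{th:concrete}). We also read off a guarantee
for every coalition when the good functions are all nondecreasing or all nonincreasing
(Theorem~\ref{th:coalitions}).

\section{Model and Notation}

A \emph{weighted congestion game} has a finite set $N$ of players and a finite set $E$
of resources. Player $i$ has a weight $w_i>0$ and a nonempty set $S_i\subseteq 2^E$ of
strategies.\footnote{The goodness conditions of~\cite{GP23} divide by weights, so they
presuppose that weights are positive. Players of weight zero could be admitted at no
cost: they affect neither the loads nor the social cost, so one may choose the other
players' strategies first and then let them best-respond.}
Resource $e$ has a cost function $c_e\colon\R_+\to\R_+$, which need not be monotone. We
write $w_{\min}$, $w_{\max}$ and $W$ for the smallest, the largest and the total weight.

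At a profile $\s=(s_i)_{i\in N}$, the \emph{load} of resource $e$ is
$x_e(\s)=\sum_{i:\,e\in s_i}w_i$, and player $i$ pays
$C_i(\s)=\sum_{e\in s_i}c_e(x_e(\s))$. The cost of a coalition $K\subseteq N$ is
\[
C_K(\s)=\sum_{i\in K}w_i\,C_i(\s).
\]
Thus $C_{\{i\}}=w_iC_i$, and $C_N$ is the \emph{social cost}. A \emph{$K$-deviation}
from $\s$ is a profile that agrees with $\s$ outside $K$. In particular, every profile
is an $N$-deviation.

\begin{definition}[$(\alpha,\beta)$-equilibrium]
A profile $\s$ is an \emph{$(\alpha,\beta)$-equilibrium} if
$C_i(\s)\le\alpha\,C_i(\s')$ for every player $i$ and every $\{i\}$-deviation $\s'$, and
$C_N(\s)\le\beta\,C_N(\s')$ for every profile $\s'$.
\end{definition}

For a locally integrable function $c$ and $0\le y<x$, we denote the average of $c$ over
$[y,x]$ by
\[
\bar c(y,x)=\frac1{x-y}\int_y^x c(t)\,dt .
\]

\section{The Main Tool}

We first recall the hypotheses from~\cite[Definitions~2 and~3]{GP23}.

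\begin{definition}[Good Cost Functions]
Let $\alpha_1,\alpha_2,\beta_1,\beta_2>0$. A locally integrable $c\colon\R_+\to\R_+$ is
\emph{$(\alpha_1,\alpha_2,\beta_1,\beta_2)$-good} for a given game if there is a
$\xi\ge0$ such that
\begin{equation}\label{eq:good1}
\alpha_1\,c(x+w)\;\le\;\bar c(x,x+w)+\xi\,c(w)\;\le\;\alpha_2\,c(x+w)
\end{equation}
whenever $x\in\{0\}\cup[w_{\min},W]$ and $w\in[w_{\min},w_{\max}]$, and
\begin{equation}\label{eq:good2}
\beta_1\,c(x)\;\le\;\bar c(0,x)+\xi\,c(w)\;\le\;\beta_2\,c(x)
\end{equation}
whenever $w_{\min}\le w\le x\le W$.
\end{definition}

\begin{remark}
In~\cite{GP23}, condition~\eqref{eq:good2} is written with the minimum of $c$ over
$[w_{\min},x]$ in place of $c(w)$ in the left inequality, and with the maximum in the
right one. As $\xi\ge0$, this is the same as asking for~\eqref{eq:good2} at every
$w\in[w_{\min},x]$.
\end{remark}

\begin{definition}[Good Games]
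A game is \emph{$\{(\alpha_{1,j},\alpha_{2,j},\beta_{1,j},\beta_{2,j})\}_{j\in J}$-good}
if each of its cost functions is a conical combination $c_e=\sum_{j\in J}a_{e,j}c_j$,
with $a_{e,j}\ge0$, where $c_j$ is
$(\alpha_{1,j},\alpha_{2,j},\beta_{1,j},\beta_{2,j})$-good. We write $\xi_j$ for the
constant $\xi$ of $c_j$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{GP23}}]\label{th:main}
Every $\{(\alpha_{1,j},\alpha_{2,j},\beta_{1,j},\beta_{2,j})\}_{j\in J}$-good game has
an $(\alpha,\beta)$-equilibrium with $\beta=B/b$, where
\[
\alpha=\max_{j\in J}\frac{\alpha_{2,j}}{\alpha_{1,j}},\qquad
b=\min_{j\in J}\frac{\beta_{1,j}}{\alpha_{1,j}},\qquad
B=\max_{j\in J}\frac{\beta_{2,j}}{\alpha_{1,j}} .
\]
\end{theorem}

\begin{proof}
Consider the potential
\begin{equation}\label{eq:potential}
\Phi(\s)=\sum_{e\in E}\sum_{j\in J}\frac{a_{e,j}}{\alpha_{1,j}}
\Biggl(\int_0^{x_e(\s)}c_j(t)\,dt+\xi_j\sum_{i:\,e\in s_i}w_i\,c_j(w_i)\Biggr),
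\end{equation}
and let $\Phi_K(\s)$ be the amount by which it drops when the players of a coalition $K$
are deleted from $\s$. The deletion lowers the load of $e$ from $x_e=x_e(\s)$ to some
$y_e$. Since $x_e-y_e$ is the total weight of the deleted users of $e$, the integral
loses $w_i\,\bar c_j(y_e,x_e)$ for each such user $i$. Hence
\begin{equation}\label{eq:identity}
\Phi_K(\s)=\sum_{i\in K}\sum_{e\in s_i}\sum_{j\in J}w_i\,a_{e,j}\cdot
\frac{\bar c_j(y_e,x_e)+\xi_j\,c_j(w_i)}{\alpha_{1,j}} .
\end{equation}
With $c_j(x_e)$ in place of the fraction, the right-hand side would be $C_K(\s)$. At
every profile, the fraction lies between $\ell\,c_j(x_e)$ and $u\,c_j(x_e)$, where
\begin{itemize}
\item $(\ell,u)=(1,\alpha)$ if $K=\{i\}$, by~\eqref{eq:good1}, since
$y_e=x_e-w_i\in\{0\}\cup[w_{\min},W]$;
\item $(\ell,u)=(b,B)$ if $K=N$, by~\eqref{eq:good2}, since $y_e=0$ and
$w_{\min}\le w_i\le x_e\le W$.
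\end{itemize}
Now let $\s$ minimize $\Phi$ over the finitely many profiles, and let $\s'$ be a
$K$-deviation from $\s$. Deleting $K$ from $\s$ or from $\s'$ leaves the same potential,
so $\Phi(\s)\le\Phi(\s')$ gives the middle inequality in
\begin{equation}\label{eq:chain}
\ell\,C_K(\s)\;\le\;\Phi_K(\s)\;\le\;\Phi_K(\s')\;\le\;u\,C_K(\s').
\end{equation}
For $K=\{i\}$ this says that $C_i(\s)\le\alpha\,C_i(\s')$, and for $K=N$ that
$C_N(\s)\le(B/b)\,C_N(\s')$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Polynomial, Concave and Fair Costs}

The parameters below are those of~\cite[Lemmas~2--5]{GP23}. The argument for concave
costs is theirs. For monomials and fair costs, a change of variable shortens the
verification.

\begin{lemma}\label{lem:good}
Constant functions are $(1,1,1,1)$-good. Moreover:
\begin{enumerate}
\item[(a)] For an integer $d\ge1$ and $\mu\in[\frac1{d+1},\frac1d]$, the monomial $t^d$
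is $(\mu,1,\frac1{d+1},\mu)$-good.
\item[(b)] For $\mu\in[\frac12,1]$, every nondecreasing concave $c\colon\R_+\to\R_+$ is
$(\mu,\mu+\frac12,\frac12,\mu+\frac12)$-good.
\item[(c)] If $w_{\min}=1$ and $\lambda\ge1$, the function equal to $\lambda$ on $[0,1)$
and to $1/t$ on $[1,\infty)$ is $(1,A_\lambda,\lambda,\lambda+\ln W)$-good, where
\[
A_\lambda=\max\Bigl\{\bigl(1+\tfrac1{w_{\max}}\bigr)\ln(1+w_{\max}),\;
\lambda+\ln w_{\max}\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For constants take $\xi=0$.

(a) Take $\xi=\mu-\frac1{d+1}$, so that $0\le d\xi\le\frac1{d+1}$. With $z=x/(x+w)$, the
middle expression of~\eqref{eq:good1} divided by $c(x+w)$ is
\[
\frac{1+z+\dots+z^d}{d+1}+\xi(1-z)^d .
\]
This is at least $\frac{1+z}{d+1}+\xi(1-dz)\ge\mu$, by Bernoulli's inequality, and at
most $\frac{1+dz}{d+1}+\xi(1-z)=z+\mu(1-z)\le1$. Condition~\eqref{eq:good2} follows from
$\bar c(0,x)=\frac{c(x)}{d+1}$ and $0\le c(w)\le c(x)$.

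(b) Take $\xi=\mu-\frac12\le\frac12$. Concavity and monotonicity give
$\frac12(c(y)+c(x))\le\bar c(y,x)\le c(x)$. This yields~\eqref{eq:good2} and the upper
bound in~\eqref{eq:good1}. Since $c$ is subadditive, the middle expression
of~\eqref{eq:good1} is at least $\frac12c(x+w)+\xi(c(x)+c(w))\ge\mu\,c(x+w)$.

(c) Take $\xi=0$. For $x\ge1$ we have $\bar c(0,x)/c(x)=\lambda+\ln x$, which
gives~\eqref{eq:good2} and the case $x=0$ of~\eqref{eq:good1}. For $x\ge1$ and
$r=w/x\le w_{\max}$,
\[
\frac{\bar c(x,x+w)}{c(x+w)}=\int_0^1\frac{1+r}{1+rt}\,dt=\Bigl(1+\frac1r\Bigr)\ln(1+r),
\]
and the integrand is at least $1$ and nondecreasing in $r$.
\end{proof}

\begin{theorem}[{\cite[Theorems~2--5]{GP23}; part (a) is due to~\cite{CF19}}]
\label{th:concrete}
A weighted congestion game has:
\begin{enumerate}
\item[(a)] a $(\lambda,\frac{d+1}\lambda)$-equilibrium for each $\lambda\in[d,d+1]$, if
its costs are polynomials with nonnegative coefficients and degree at most $d$, where
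$d\ge1$;
\item[(b)] a $(\lambda,\frac\lambda{\lambda-1})$-equilibrium for each
$\lambda\in[\frac32,2]$, if its costs are nondecreasing and concave;
\item[(c)] an $(A_\lambda,1+\frac{\ln W}\lambda)$-equilibrium for each $\lambda\ge1$, if
$w_{\min}=1$ and its costs have the form $a_e/x$ with $a_e>0$;
\item[(d)] a $(\lambda,1+\frac{d+1}\lambda)$-equilibrium for each $\lambda\in[d,d+1]$,
if its costs are conical combinations of those in (a) and (b), and $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compute the triple $(\alpha,b,B)$ of Theorem~\ref{th:main} from
Lemma~\ref{lem:good}. In (a), use $\mu=\frac1{k+1}$ for the degrees $1\le k<d$ and
$\mu=\frac1\lambda$ for degree $d$; the triple is $(\lambda,\frac\lambda{d+1},1)$. In
(b), $\mu=\frac1{2(\lambda-1)}$ gives $(\lambda,\lambda-1,\lambda)$. In (c), a resource
in use has load at least $1$, so we may redefine its cost as $a_e\lambda$ on $[0,1)$;
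the triple is $(A_\lambda,\lambda,\lambda+\ln W)$. In (d), treat the monomials as in (a)
and use $\mu=\frac{d+1}{2\lambda}$ for the concave functions. Since
$1+\frac\lambda{d+1}\le2\le\lambda$, the triple is
$(\lambda,\frac\lambda{d+1},1+\frac\lambda{d+1})$.
\end{proof}

\subsection{Coalitions}

Identity~\eqref{eq:identity} holds for every coalition. For monotone functions, the two
cases already treated control all the others.

\begin{theorem}\label{th:coalitions}
In the setting of Theorem~\ref{th:main}, suppose that the $c_j$ are all nondecreasing or
all nonincreasing. Put $\gamma=\alpha/b$ in the first case and $\gamma=B$ in the second.
Then the game has an $(\alpha,\beta)$-equilibrium $\s$ such that
$C_K(\s)\le\gamma\,C_K(\s')$ for every coalition $K$ and every $K$-deviation $\s'$.
\end{theorem}

\begin{proof}
Every term of~\eqref{eq:identity} has $0\le y_e\le x_e-w_i$. By monotonicity,
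$\bar c_j(y_e,x_e)$ lies between $\bar c_j(0,x_e)$ and $\bar c_j(x_e-w_i,x_e)$, the
first being the smaller if $c_j$ is nondecreasing and the larger if it is nonincreasing.
So~\eqref{eq:chain} holds for every $K$ at a minimizer of~\eqref{eq:potential}, with
$(\ell,u)=(b,\alpha)$ in the first case and $(\ell,u)=(1,B)$ in the second.
\end{proof}

For example, the equilibria of Theorem~\ref{th:concrete}(a) can be chosen with
$\gamma=d+1$, and those of Theorem~\ref{th:concrete}(c) with $\gamma=\lambda+\ln W$. For
fair cost sharing, approximate stability against coalitions was studied earlier by
Albers~\cite{Alb08}.

\end{document}
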